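# When Do Robust Factor Models Find the Factors? Sample-Size Thresholds for Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust factor model minimizes the trace of the low-rank part of a covariance matrix over a ball around the sample covariance. We ask when its solution has exactly the true rank and vanishing relative error. We take $N\to\infty$ Gaussian samples in dimension $n\to\infty$, a fixed number $r$ of incoherent factors of strength $1\ll\lambda\le n$, and noise variances bounded above and below. With the best radius, the Frobenius ball succeeds if $N\gg n/\lambda$, the Gelbrich ball if and only if $N\gg n$, and the Kullback–Leibler (KL) ball if and only if $N\gg n\lambda^2$. The last lower bound extends to a class of smooth affine-invariant divergences.

For $\lambda=n$ we also analyze the radius that makes the ball a confidence region. The Frobenius ball then succeeds, while the Gelbrich ball returns order $n$ factors once $N/n$ exceeds a constant. For $N\ge2n$, the KL ball passes from no factors, to $r$ factors, to polynomially many, as $N\sqrt{r\log n}/n^{3/2}$ crosses $\sqrt{1/2}$ and $\sqrt{2/3}$. Finally, a reweighted KL program with an explicit radius succeeds whenever $N\gg n$.

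## 1. Introduction

Factor analysis explains the dependence among $n$ observed variables by $r\ll n$ hidden ones. An observation is modeled as
$$\xi=\Phi\alpha+\omega,\tag{1}$$
where $\Phi\in\mathbb R^{n\times r}$ holds the loadings, $\alpha\sim\mathcal N(0,I)$ holds the factors, and the independent noise $\omega\sim\mathcal N(0,D_0)$ has diagonal covariance. The true covariance and its estimate from $N$ independent samples are
$$\Sigma_0=L_0+D_0,\quad L_0=\Phi\Phi^\top,\qquad \widehat\Sigma=\frac1N\sum_{k=1}^N\xi_k\xi_k^\top.\tag{2}$$
Given a distance $\mathrm d$ and a radius $\varepsilon$, the *robust factor model* is the program
$$\min_{L,D}\ \operatorname{Tr}L\quad\text{s.t.}\quad L\succeq0,\quad D\succeq0\text{ diagonal},\quad \mathrm d(L+D,\widehat\Sigma)\le\varepsilon.\tag{3}$$
Three distances are in use: the Frobenius distance $\|\Sigma-\widehat\Sigma\|_F$, the KL divergence, and the Gelbrich distance $\mathrm G$. The last two are given by
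$$2\,\mathrm{KL}(\Sigma\|\widehat\Sigma)=\operatorname{Tr}(\widehat\Sigma^{-1}\Sigma)-\log\det(\widehat\Sigma^{-1}\Sigma)-n,\qquad \mathrm G^2(\Sigma,\widehat\Sigma)=\operatorname{Tr}\big(\Sigma+\widehat\Sigma-2(\widehat\Sigma^{1/2}\Sigma\widehat\Sigma^{1/2})^{1/2}\big).$$
The trace in (3) stands in for the rank. The basic statistical question is therefore whether the solution has rank $r$ and is close to $L_0$.

For $\varepsilon=0$, program (3) is minimum trace factor analysis [3]. It recovers incoherent factors from the exact covariance [4], but on a nonsingular sample covariance its rank is almost surely $n-O(\sqrt n)$ [5]. Ciccone, Ferrante and Zorzi [2] introduced a KL ball to address this, with a radius chosen so that the ball contains $\Sigma_0$ with prescribed probability. Khodakaramzadeh, Shafiee, de Albuquerque Gleizer and Mohajerin Esfahani [1] gave a saddle point formulation and an algorithm for a generic distance. In their experiments, the benefit of a positive radius depends on which distance is used.

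The closest statistical results concern penalized programs. For the Frobenius loss, Li and Shkolnik [6] bound the error of the factor subspace, and Farnè and Montanari [7] prove rank recovery with a sparse matrix in place of $D$. Chandrasekaran, Parrilo and Willsky [8] prove rank recovery for the likelihood with a trace penalty on the low-rank part of the *inverse* covariance. For unstructured covariance estimation, it is known that the choice of ball determines a rule for shrinking eigenvalues [9]. We know of no earlier sample-size threshold for (3) with a KL or Gelbrich ball, nor of a high-dimensional analysis of its rank at the confidence radius.

Our contributions are the following. They hold under Assumption 2.1: a fixed number of incoherent factors of strength $1\ll\lambda\le n$, and noise variances bounded above and below.

(i) **Sample complexity at the best radius.** The Frobenius ball recovers the model if $N\gg n/\lambda$. The Gelbrich ball does so exactly when $N\gg n$, and the KL ball exactly when $N\gg n\lambda^2$ (Theorems 3.1, 3.2 and 3.6). The lower bounds hold even if the radius is chosen with knowledge of $\Sigma_0$. For $\lambda=n$, the KL ball thus needs $N\gg n^3$, while $N\to\infty$ suffices for the Frobenius ball. The KL lower bound also covers the reverse KL, Jeffreys, Bhattacharyya and Fisher–Rao balls.

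(ii) **Number of factors at the confidence radius.** Let $\lambda=n$. The Frobenius ball recovers the model. The Gelbrich ball returns at least $cn$ factors whenever $N\ge Cn$. For $N\ge2n$, the KL ball returns the correct number only in a window of sample sizes whose endpoints have asymptotic ratio $2/\sqrt3$. It returns no factors below the window and polynomially many above it (Theorem 3.4).

(iii) **A corrected KL program.** Weighting the trace by $\widehat\Sigma^{-1}$ and removing a bias from the radius gives a convex program with no tuning parameter. It recovers the model whenever $N\gg n$ (Theorem 3.5).

The mechanism is that a single multiplier $\tau$ has two effects. It must exceed the noise level $\sqrt{n/N}$ to remove spurious factors. It also shrinks a true eigenvalue $\lambda$ to roughly $\lambda-\tau$ for Frobenius, $\lambda/(1+\tau)^2$ for Gelbrich, and $\lambda/(1+\tau\lambda)$ for KL.

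All results concern the exact rank of the minimizer. Truncating its eigenvalues afterwards defines a different estimator, to which our lower bounds do not apply. The proofs are in Appendix A and use three lemmas from Appendix B.

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\langle A,B\rangle=\operatorname{Tr}(A^\top B)$. The singular values of $A$ are $s_1(A)\ge s_2(A)\ge\cdots$. The coordinate vectors are $e_i$, the entries of a diagonal matrix are $D_i$, and $P^\perp=I-P$ for a projector $P$. For matrices, $O(\cdot)$ refers to the operator norm. We put
$$\gamma=n/N,\qquad \nu=\sqrt\gamma+\gamma,\qquad K_0=\Sigma_0^{-1},\qquad \widehat K=\widehat\Sigma^{-1},\qquad \psi(x)=x-1-\log x.$$
"W.h.p." means with probability tending to one. Positive constants $c,C$ may change between occurrences and depend only on parameters that are held fixed.

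## 2. Optimality System and Low-Rank Solutions

### 2.1. Statistical model

The following assumption is in force throughout.

**Assumption 2.1.** The integer $r\ge1$ and the constant $\kappa\ge1$ are fixed. As $n\to\infty$, we have $N\to\infty$ and $\lambda\to\infty$ with $\lambda\le n$. Moreover,
$$\kappa^{-1}I\preceq D_0\preceq\kappa I,\qquad \kappa^{-1}\lambda I\preceq\Phi^\top\Phi\preceq\kappa\lambda I,\qquad \max_i\|\Phi^\top e_i\|^2\le\kappa\lambda/n.$$

The case $\lambda=n$ is the standard setting of pervasive factors [11].

**Definition 2.2 (Recovery and calibration).** A *radius* is a nonnegative number that may depend on $n$, on the data and on the true model.

- It *recovers the model* if w.h.p. every minimizer has $\operatorname{rank}L=r$, and $\|L-L_0\|/\|L_0\|\to0$ in probability, uniformly over minimizers.
- It is *calibrated* if it is a quantile of $\mathrm d(\Sigma_0,\widehat\Sigma)$ at a fixed level in $(0,1)$, or if it equals $\mathrm d(\Sigma_0,\widehat\Sigma)$.

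Besides the three distances above, for $N\ge n$ we consider the divergences
$$\mathrm d_f(\Sigma,\widehat\Sigma)=\operatorname{Tr}f(R),\qquad R=\widehat\Sigma^{-1/2}\Sigma\widehat\Sigma^{-1/2}\succ0.\tag{4}$$
We call $\mathrm d_f$ a *regular invariant divergence* if $f\in C^1(0,\infty)$, $f(1)=0$, and
$$(x-1)f'(x)\ge0\ \text{ and }\ |xf'(x)|\ge c\min\{|x-1|,1\}\ \text{ for }x>0,\qquad |f'(x)|\le C(1-x)\ \text{ for }\tfrac12\le x\le1.\tag{5}$$
Up to constant factors, the examples include KL ($f=\psi$), reverse KL ($\psi(1/x)$), Jeffreys (their sum), Bhattacharyya ($\log\frac{1+x}{2\sqrt x}$) and the squared Fisher–Rao distance ($\log^2x$).

### 2.2. Optimality system

Let $\ell(\Sigma)$ denote $\frac12\|\Sigma-\widehat\Sigma\|_F^2$, $2\,\mathrm{KL}$, $\mathrm G^2$ or $\mathrm d_f$, according to the distance. Write the objective as $\langle\Omega,L\rangle$. Here $\Omega=I$, except in the corrected KL program, where $\Omega=\widehat K$.

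For $\tau\ge0$, a pair $L\succeq0$, $D\succeq0$ with $D$ diagonal is a *$\tau$-solution* if
$$M\preceq\tau\Omega,\qquad(\tau\Omega-M)L=0,\qquad M_{ii}\le0,\qquad M_{ii}D_i=0\quad(i\le n).\tag{6}$$
The symmetric matrix $M$ is tied to $\Sigma=L+D$ by
$$\begin{aligned}
&\text{Frobenius:}&&M=\widehat\Sigma-\Sigma,\\
&\text{KL:}&&M=\Sigma^{-1}-\widehat K,\\
&\text{Gelbrich:}&&T\Sigma T=\widehat\Sigma\ \text{ with }\ T=I+M\succeq0,\\
&\mathrm d_f\text{:}&&M=-\widehat\Sigma^{-1/2}f'(R)\widehat\Sigma^{-1/2}.
\end{aligned}\tag{7}$$
For $\Omega=I$ and $\tau>0$, the matrix $M/\tau$ is the multiplier in the saddle point problem of [1]. The first three relations in (7) correspond to the oracle formulas given there.

**Proposition 2.3 (Optimality system).** The following statements hold for the three distances. Part (i) also holds for every regular invariant divergence.

(i) A minimizer with $L\ne0$ satisfies $\mathrm d(L+D,\widehat\Sigma)=\varepsilon$ and is a $\tau$-solution for some $\tau\ge0$.

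(ii) A $\tau$-solution minimizes
$$\tau\langle\Omega,L\rangle+\ell(L+D)\tag{8}$$
over $L\succeq0$ and diagonal $D\succeq0$. Suppose a $\tau_1$-solution and a $\tau_2$-solution lie at distances $d_1<\varepsilon<d_2$ from $\widehat\Sigma$. Then every minimizer at radius $\varepsilon$ is a $\tau$-solution with $\tau_1\le\tau\le\tau_2$.

(iii) Suppose $\ker(\tau\Omega-M)$ contains no coordinate vector, and $\widehat\Sigma\succ0$ in the Gelbrich case. Then the $\tau$-solution is the only minimizer of (8). It is also the only minimizer at radius $\mathrm d(L+D,\widehat\Sigma)$.

### 2.3. The multiplier of a low-rank solution

The next result is the source of the lower bounds. It says that low rank forces a large multiplier, and that a large multiplier shrinks $L$. Put $p=\lfloor\min\{n,N\}/8\rfloor$.

**Proposition 2.4 (Low rank forces shrinkage).** Let $\Omega=I$, and consider the Gelbrich distance or a regular invariant divergence.

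(i) W.h.p., every $\tau$-solution with $\operatorname{rank}L\le p/10$ has $\tau\ge c\min\{1,\sqrt\gamma\}$.

(ii) Every $\tau$-solution with $\tau>0$ and $L\neq0$ satisfies
$$\begin{aligned}
&\text{Gelbrich:}&&L\preceq(1+\tau)^{-2}\widehat\Sigma,\\
&\mathrm d_f\text{:}&&\|L\|\le\big(1-c\min\{1,\tau\|\widehat\Sigma\|\}\big)\|\widehat\Sigma\|,\\
&\text{KL:}&&\tau\|L\|\le1-s_n(R).
\end{aligned}$$

Conversely, a multiplier above the noise level gives exactly $r$ factors.

**Proposition 2.5 (Solutions of rank $r$).** Suppose $\gamma/\lambda\to0$. There are constants $C_0,c_0$ such that the following holds w.h.p. Let $C_0\nu\le\tau\le c_0\lambda$ in the Frobenius case, and $C_0\nu\le\tau\le c_0$ in the Gelbrich and KL cases. For every such $\tau$, there is a $\tau$-solution to which Proposition 2.3(iii) applies, and it satisfies
$$\operatorname{rank}L=r,\qquad\|L-L_0\|\le C\tau w+o_P(\lambda).$$
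Here $w=1$ for Frobenius, $w=\lambda$ for Gelbrich, $w=\lambda^2$ for KL with $\Omega=I$, and $w=\lambda$ for KL with $\Omega=\widehat K$.

For KL with $\Omega=I$, we also have $\|L\|\asymp(\tau+1/\lambda)^{-1}$ and
$$\ell(L+D)=q+r\log(\tau+1/\lambda)+O(1),\qquad q:=\sum_i\log\widehat K_{ii}-\log\det\widehat K.\tag{9}$$

The number $q$ is the minimum of $2\,\mathrm{KL}(D\|\widehat\Sigma)$ over diagonal $D$, attained at $D_i=1/\widehat K_{ii}$. We prove Proposition 2.5 by constructing a primal–dual pair with Brouwer's theorem, a device also used in [8]. As in [6, 10], incoherence keeps the diagonal of the low-rank part stable.

## 3. Special Cases of the Distance Function

### 3.1. Frobenius norm

This case is the benchmark. Part (i) is close in kind to the results of [6, 7] for penalized programs.

**Theorem 3.1 (Frobenius recovery).**

(i) **Best radius:** If $N\lambda/n\to\infty$, some radius recovers the model.

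(ii) **Confidence radius:** If $\lambda=n$, every calibrated radius recovers the model. So does the explicit radius $\varepsilon=\operatorname{Tr}\widehat\Sigma/\sqrt N$.

Part (ii) holds however slowly $N$ grows.

### 3.2. Kullback–Leibler divergence

For the KL ball, stronger factors require more samples.

**Theorem 3.2 (KL sample complexity).** Let $N\ge n$.

(i) **Best radius:** For the KL ball, some radius recovers the model if and only if $N/(n\lambda^2)\to\infty$.

(ii) **General lower bound:** This condition is necessary for every regular invariant divergence. More precisely, w.h.p. and simultaneously for all $\varepsilon\ge0$, every minimizer with $\operatorname{rank}L\le n/100$ satisfies
$$\|L\|\le\big(1-c\min\{1,\lambda\sqrt{n/N}\}\big)\|\widehat\Sigma\|.$$
For KL, it also satisfies $\|L\|\le C\sqrt{N/n}$.

**Remark 3.3 (Proportional sample sizes).** If $N/n$ is constant, a KL solution with few factors has bounded norm, although $\|L_0\|\asymp\lambda\to\infty$. The proof of (ii) uses only (6) and (7). It therefore also applies to stationary points of the Gaussian likelihood penalized by $\operatorname{Tr}L$, which is the reverse KL case.

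The law of $\mathrm{KL}(\Sigma_0\|\widehat\Sigma)$ depends only on $n$ and $N$, so its quantiles can be computed. These quantiles are the radii proposed in [2].

**Theorem 3.4 (KL confidence radius).** Let $\lambda=n$ and $N\ge2n$, let the radius be calibrated, and suppose that
$$\frac{n^3}{2rN^2\log n}\longrightarrow\rho\in[0,\infty].$$
Then the following holds w.h.p. for every minimizer.

(i) **No factors:** If $\rho>1$, then $L=0$.

(ii) **Correct number:** If $3/4<\rho<1$, then $\operatorname{rank}L=r$ and $\|L\|=n^{1-\rho+o(1)}$.

(iii) **Spurious factors:** If $\rho<3/4$, then $\operatorname{rank}L\ge c\min\{n,(N/n)\log n\}$, where $c$ may depend on $\rho$.

Up to factors $1+o(1)$, the window in (ii) is
$$\sqrt{\tfrac12}\ \frac{n^{3/2}}{\sqrt{r\log n}}<N<\sqrt{\tfrac23}\ \frac{n^{3/2}}{\sqrt{r\log n}}.$$
Even inside it, the estimated factors are too weak by a factor of at least $n^{3/4}$.

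The proof identifies two causes. First, the unweighted trace rewards shrinking the largest eigenvalues, which costs little in KL divergence. Second, $\mathbb E\widehat K=mK_0$ with $m=N/(N-n-1)$. Hence the factor model $\Sigma_0/m$ is typically closer to $\widehat\Sigma$ than $\Sigma_0$ is, and a calibrated radius is too large by about $n\psi(m)/2$. Both causes can be removed. Define
$$b_n=\sum_{i=1}^n\mathbb E\log\frac{\chi^2_{N-i+1}}{N-n-1}.$$

**Theorem 3.5 (Corrected KL program).** If $N/n\to\infty$, then the program
$$\min_{L,D}\ \operatorname{Tr}(\widehat\Sigma^{-1}L)\quad\text{s.t.}\quad L\succeq0,\quad D\succeq0\text{ diagonal},\quad2\,\mathrm{KL}(L+D\|\widehat\Sigma)\le b_n+(n/N)^{1/3}\tag{10}$$
recovers the model.

Program (10) is convex and uses no knowledge of $r$, $\lambda$ or $D_0$. It is also equivariant under a change of units in each coordinate.

### 3.3. Gelbrich distance

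The Gelbrich ball has an intermediate sample complexity. For pervasive factors, its confidence radius is too small, and more data does not correct this.

**Theorem 3.6 (Gelbrich sample complexity and confidence radius).**

(i) **Best radius:** Some radius recovers the model if and only if $N/n\to\infty$.

(ii) **Confidence radius:** There are constants $C_1,c_1>0$ with the following property. If $\lambda=n$, $N\ge C_1n$ and the radius is calibrated, then w.h.p. every minimizer has $\operatorname{rank}L\ge c_1n$.

## 4. Conclusion and Future Direction

In the Gaussian model of Assumption 2.1, the choice of distance changes the sample complexity of (3) by polynomial factors. For pervasive factors, $N\to\infty$ suffices for the Frobenius ball, while the Gelbrich and KL balls need $N\gg n$ and $N\gg n^3$. A radius that covers the true covariance need not give the true number of factors. Theorems 3.1(ii) and 3.5 supply explicit choices that do.

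Our results are asymptotic. They leave open the boundary values $\rho\in\{3/4,1\}$, and we do not claim that the count in Theorem 3.4(iii) is sharp when $N\ll n^2/\log n$. Non-Gaussian data, a growing number of factors, and dynamic factor models remain to be studied.

## Appendix A. Technical Proofs

We use the decomposition $\widehat\Sigma=L_1+S=L_1+D_0+E$ and the matrix $W=K_0^{1/2}\widehat\Sigma K_0^{1/2}$ of Lemma B.1. We work on the high-probability events of that lemma. Three further facts are used repeatedly.

First, the Gelbrich distance is a metric, and for $B,B'\succeq0$,
$$\mathrm G^2(B,B')=\min_{XX^\top=B,\ YY^\top=B'}\|X-Y\|_F^2=\sup_{T\succ0}\ \langle I-T,B\rangle+\langle I-T^{-1},B'\rangle.\tag{11}$$
See [12] for the definite case; the semidefinite case follows by adding $\delta I$ and letting $\delta\downarrow0$. For $B,B'\succ0$, the supremum is attained at the solution $T=B^{-1/2}(B^{1/2}B'B^{1/2})^{1/2}B^{-1/2}$ of $TBT=B'$. If both spectra lie in $[1/(2\kappa),2\kappa]$, the Lipschitz continuity of the matrix square root gives $\|T-I\|\le C\|B-B'\|$.

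Second, let $P_0$ be the projector onto the range of $\Phi$. Assumption 2.1 and the Woodbury identity give
$$\|P_0e_i\|^2\le\kappa^2/n,\qquad D_0^{-1}-K_0\ \text{ is positive semidefinite of rank }r\text{, with entries }O(1/n).\tag{12}$$
When $\gamma$ is below a small constant, $\widehat K=K_0^{1/2}W^{-1}K_0^{1/2}=K_0+O(\sqrt\gamma)$.

Third, any deterministic upper or lower bound that holds w.h.p. for $\mathrm d(\Sigma_0,\widehat\Sigma)$ also holds w.h.p. for a calibrated radius.

***Proof of Proposition 2.3.*** (i) If the constraint were slack, a slightly smaller multiple of $L$ would be feasible. So the constraint is tight.

When $\ell$ is differentiable, the Fritz John conditions give $\tau,\mu\ge0$, not both zero, such that $(L,D)$ is stationary for $\tau\langle\Omega,L\rangle+\mu\ell$ over the two cones. If $\mu=0$, then $L=0$. We may thus take $\mu=1$, and stationarity is (6) with $M=-\nabla\ell(\Sigma)$.

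In the Gelbrich case, the convex form of the same conditions shows that $(L,D)$ minimizes (8) for some $\tau\ge0$. Let $g(T)=\langle T^\dagger,\widehat\Sigma\rangle$ if $T\succeq0$ and its range contains that of $\widehat\Sigma$, and let $g(T)=\infty$ otherwise. This function is closed and convex. It attains its minimum over $\{T\preceq(1+\tau)I,\ T_{ii}\le1\}$ at some $T$, and $I/2$ is a Slater point. By (11), the Lagrange dual function at multipliers $(L',D')$ equals
$$\operatorname{Tr}\widehat\Sigma-\tau\operatorname{Tr}L'-\mathrm G^2(L'+D',\widehat\Sigma).$$
Thus $(L,D)$ is an optimal multiplier. Complementary slackness gives (6) for $M=T-I$, and $T$ minimizes $g+\langle\cdot,\Sigma\rangle$. For $X,Y$ attaining the minimum in (11) with $B=\Sigma$ and $B'=\widehat\Sigma$, it follows that
$$\|T^{1/2}X-(T^\dagger)^{1/2}Y\|_F^2=\langle T,\Sigma\rangle+g(T)-2\langle X,Y\rangle=0.$$
Hence $TX=Y$ and $T\Sigma T=\widehat\Sigma$.

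(ii) The matrix $-M$ is a subgradient of $\ell$ at $\Sigma$. In the Gelbrich case, this follows from (11) and $g(T)=\langle T,\Sigma\rangle$, which give
$$\mathrm G^2(\Sigma',\widehat\Sigma)\ge\langle M^2,\Sigma\rangle-\langle M,\Sigma'-\Sigma\rangle.$$
Equality holds at $\Sigma'=\Sigma$, as the choice $X=\Sigma^{1/2}$, $Y=TX$ shows. Hence (6) is a sufficient optimality condition for the convex problem (8). For later use, note that a Gelbrich $\tau$-solution satisfies
$$\widehat\Sigma=(1+\tau)^2L+TDT,\qquad\mathrm G^2(\Sigma,\widehat\Sigma)=\tau^2\operatorname{Tr}L+\langle M^2,D\rangle.\tag{13}$$

Now take solutions for two values $\tau<\tau'$. Adding their optimality inequalities gives $\langle\Omega,L\rangle\ge\langle\Omega,L'\rangle$, and then $\ell(\Sigma)\le\ell(\Sigma')$. A minimizer at a radius $\varepsilon<d_2$ has $L\neq0$, since otherwise it would have a smaller value in (8) than the $\tau_2$-solution. Part (i) and this monotonicity give $\tau_1\le\tau\le\tau_2$.

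(iii) The function $\ell$ is strictly convex. Another minimizer $(L',D')$ of (8) therefore has $L'+D'=\Sigma$ and $\tau\langle\Omega,L'\rangle=\tau\langle\Omega,L\rangle=\langle M,\Sigma\rangle$. Consequently $\langle\tau\Omega-M,L'\rangle=\langle M,D'\rangle\le0$. So the diagonal matrix $L'-L=D-D'$ has its range in $\ker(\tau\Omega-M)$, and it must vanish. Finally, a feasible pair whose objective is at most $\langle\Omega,L\rangle$ also minimizes (8), which gives the last assertion. ∎

***Proof of Proposition 2.4.*** *Invariant divergences.* Let $x_1,\dots,x_n$ be the eigenvalues of $R$. By (6) and (7),
$$-f'(R)\preceq\tau\widehat\Sigma,\qquad-\sum_ax_af'(x_a)=\langle M,\Sigma\rangle=\tau\operatorname{Tr}L\ge0.$$
The term $-x_af'(x_a)$ can be positive only if $x_a<1$. By the first relation, the positive terms sum to at most $\tau\operatorname{Tr}\widehat\Sigma$. By the second, the negative terms have no larger total size. Condition (5) now gives
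$$\sum_a\min\{|x_a-1|,1\}\le C\tau n.$$
We may assume that $\tau$ is below a small constant, since otherwise (i) holds. Then $R-I$ is the sum of an $O(\tau)$ matrix and a matrix of rank at most $p/8$. Also, $\widehat\Sigma^{1/2}$ is the sum of an $O(1)$ matrix and a matrix of rank at most $r$. Therefore
$$\widehat\Sigma-D=L-\widehat\Sigma^{1/2}(R-I)\widehat\Sigma^{1/2}$$
is the sum of an $O(\tau)$ matrix and a matrix of rank at most $p/10+p/8+2r\le p/2$. Lemma B.1(iii) gives $\tau\ge c\sqrt\gamma$.

For (ii), let $u$ be a top unit eigenvector of $L$, and put $y=\|L\|^{1/2}\widehat\Sigma^{-1/2}u$. Since $yy^\top\preceq R$, we have $\|R^{-1/2}y\|\le1$. Since $Mu=\tau u$, we have $\tau\|L\|=-y^\top f'(R)y$. Hence some eigenvalue $x<1$ of $R$ satisfies
$$\tau\|L\|\le-xf'(x)\le x\tau\|\widehat\Sigma\|.$$
For $f=\psi$ the middle term is $1-x$, which proves the KL bound. In general, $x\ge\|L\|/\|\widehat\Sigma\|$. If this ratio is at least $1/2$, then (5) gives $\tau\|L\|\le C(1-\|L\|/\|\widehat\Sigma\|)$, and the claimed bound follows. If the ratio is below $1/2$, the claim is immediate.

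*Gelbrich distance.* Part (ii) follows from (13). For (i), note that $D_i>0$ implies $T_{ii}=1$. For such $i$,
$$D_i\le(TDT)_{ii}\le\widehat\Sigma_{ii},\qquad\|Me_i\|^2=(T^2)_{ii}-1\le\tau,\tag{14}$$
where the last step uses $T^2\preceq(1+\tau)T$. Moreover,
$$\widehat\Sigma-D-(1+\tau)^2L=MDT+DM.\tag{15}$$

Suppose $N<n$. By (14), the right side of (15) has nuclear norm at most
$$\|MD^{1/2}\|_F\big(\|TD^{1/2}\|_F+\|D^{1/2}\|_F\big)\le2\sqrt\tau\operatorname{Tr}\widehat\Sigma\le C\sqrt\tau\,n.$$
By Lemma B.1(iii), the left side has nuclear norm at least $cp\gamma\ge c'n$. Thus $\tau\ge c$.

Suppose $N\ge n$. Then $\Sigma\succ0$, so at most $k=\operatorname{rank}L$ entries of $D$ vanish. Set the corresponding rows and columns of $M$ to zero and call the result $M'$. It has zero trace and satisfies $M'\preceq\tau I$, so $\|M'\|_*\le2n\tau$. Also $\operatorname{rank}(M-M')\le2k$, and $\|D\|\le C$ by (14). By (15), $\widehat\Sigma-D$ is within nuclear distance $Cn\tau(2+\tau)$ of a matrix of rank at most $5k\le p/2$. Lemma B.1(iii) gives $\tau(2+\tau)\ge c\sqrt\gamma$, which proves (i). ∎

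***Proof of Proposition 2.5.*** By Lemma B.1(ii), it suffices to bound $\|L-L_1\|$. That lemma and (12) also show that the nonzero eigenvalues of $L_1$ are of order $\lambda$, and that its range projector $P_1$ satisfies $\max_i\|P_1e_i\|=o(1)$ w.h.p.

Below, $\theta$ is a small constant. It is chosen first; then $C_0$ is taken large and $c_0$ small. All maps are continuous because of the spectral gap in Lemma B.2. The projector $P$ in each construction satisfies $\|Pe_i\|\le o(1)+Cc_0\le1/2$, so its range contains no coordinate vector.

*Frobenius.* Let $D\succeq0$ be diagonal with $\|D-D_0\|\le\tau/2$. Apply Lemma B.2 to
$$A=\widehat\Sigma-D=L_1+\Delta,\qquad\Delta=E+D_0-D.$$
Here $\|E\|\le\tau/4$ and $\|\Delta\|\le3\tau/4$. Put $L=PAP-\tau P$ and $M=\tau P+A_\perp$. Then $L\succeq0$ has rank $r$, and $M=\widehat\Sigma-L-D$. Moreover, $\tau I-M$ is positive semidefinite, and its kernel is the range of $P$.

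By (17),
$$|D_i+M_{ii}-(D_0)_i|\le|E_{ii}|+|(A_\perp-\Delta)_{ii}|+\tau P_{ii}\le\tau/2.$$
So the map $D_i\mapsto\max\{0,D_i+M_{ii}\}$ preserves our compact convex set of diagonal matrices. By Brouwer's theorem it has a fixed point, which satisfies (6). Finally, $\|L-L_1\|=\|\Delta-M\|\le2\tau$.

*KL.* The matrix $A_0=I-D_0^{1/2}K_0D_0^{1/2}$ has rank $r$, nonzero eigenvalues in $[1/2,1]$, and diagonal entries $O(1/n)$. For diagonal $D$ with $\|D-D_0\|\le\theta\tau$, put
$$A=I-D^{1/2}(\widehat K+\tau\Omega)D^{1/2}.$$
Up to $O(\nu+\theta\tau)$, this equals $A_0-\tau D_0$ if $\Omega=I$, and $(1+\tau)A_0-\tau I$ if $\Omega=\widehat K$. In both cases $\|A-A_0\|\le C\tau$, and $A$ has $r$ positive and $n-r$ negative eigenvalues. Apply Lemma B.2, write $A_+=PAP$, and set
$$\Sigma=D^{1/2}(I-A_+)^{-1}D^{1/2},\qquad L=\Sigma-D.$$
Then $L\succeq0$ has the same range as $D^{1/2}P$, and
$$M=\Sigma^{-1}-\widehat K=\tau\Omega+D^{-1/2}A_\perp D^{-1/2}.$$
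Thus $\tau\Omega-M$ is positive semidefinite, and its kernel is the range of $L$.

The equations $M_{ii}=0$ say that $D$ is fixed by the map $D_i\mapsto(1-(A_+)_{ii})/\widehat K_{ii}$. By (17),
$$1-(A_+)_{ii}=(D_0)_i(K_0)_{ii}+O\big(\tau(n^{-1/2}+\tau)\big).$$
Also $\widehat K_{ii}=(K_0)_{ii}+O(\nu)$ and $(K_0)_{ii}\ge c$. The map therefore preserves the set $\|D-D_0\|\le\theta\tau$ and has a fixed point.

Since $\|A_\perp\|\le C\tau$, the solution satisfies
$$\Sigma=(\widehat K+\tau\Omega)^{-1}+O(\tau),\qquad D=D_0+O(\tau).\tag{16}$$
The distance from $(\widehat K+\tau\Omega)^{-1}$ to $\widehat\Sigma$ is at most $\tau\|\widehat\Sigma\|^2$ if $\Omega=I$, and at most $\tau\|\widehat\Sigma\|$ if $\Omega=\widehat K$. This gives the bounds on $\|L-L_1\|$.

Now let $\Omega=I$. The $r$ smallest eigenvalues of $I-A$ are of order $\tau+1/\lambda$, so $\|L\|\asymp(\tau+1/\lambda)^{-1}$. Using $\langle\widehat K,\Sigma\rangle=n-\tau\operatorname{Tr}L$ and the fixed point equations, we obtain
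$$\ell(\Sigma)=q-\tau\operatorname{Tr}L-\sum_i\log\big(1-(A_+)_{ii}\big)+\log\det(I-A_+).$$
The second term is bounded. So is the third, because $0\le(A_+)_{ii}\le1/4$ and $\operatorname{Tr}A_+\le r$. This proves (9).

*Gelbrich.* Consider pairs $(D,H)$, with $D$ diagonal and $H$ symmetric, such that
$$\|D-D_0\|\le\theta\tau,\qquad\|H-D_0\|\le7\kappa\tau.$$
Apply Lemma B.2 to $A=\widehat\Sigma-H=L_1+O(\tau)$. It gives $\|P^\perp L_1P^\perp\|\le C\tau^2$. Hence the compressions of $D$ and $\widehat\Sigma$ to the range of $P^\perp$ differ by at most $2\theta\tau$.

On this range, let $T_\perp\succ0$ solve $T_\perp(P^\perp DP^\perp)T_\perp=P^\perp\widehat\Sigma P^\perp$. For small $\theta$ we have $\|T_\perp-P^\perp\|\le\tau/2$. Put $T=(1+\tau)P+T_\perp$ and $M=T-I$, and define
$$H'=TDT,\qquad D_i'=D_i+2D_iM_{ii}.$$
Since $\|M\|=\tau$, we have $\|H'-D_0\|\le7\kappa\tau$ and $D_i'=H'_{ii}+O(\tau^2)$. Furthermore,
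$$P^\perp(H'-D_0)P^\perp=P^\perp(E+L_1)P^\perp=O(\nu+\tau^2).$$
Removing the two projectors changes the $i$th diagonal entry by at most $14\kappa\tau\|Pe_i\|$. Thus $\|D'-D_0\|\le\theta\tau$, and the map $(D,H)\mapsto(D',H')$ has a fixed point.

At the fixed point, $M_{ii}=0$, $H=TDT$ and $P^\perp AP^\perp=0$. So $L=A/(1+\tau)^2$ is positive semidefinite with the same range as $P$, and $T(L+D)T=\widehat\Sigma$. This is a $\tau$-solution for which $\ker(\tau I-M)$ is the range of $P$. It satisfies $\|L-L_1\|\le C\tau\lambda$. ∎

***Proof of Theorem 3.1.*** (i) We have $\nu=o(\lambda)$. Take as radius the distance of the solution in Proposition 2.5 with $\tau=C_0\nu$, and apply Proposition 2.3(iii).

(ii) Let $t=\operatorname{Tr}D_0$, and note that $\nu=o(n/\sqrt N)$. We examine two blocks of $\widehat\Sigma-\Sigma_0=(L_1-L_0)+E$.

We have $\|P_0^\perp L_1P_0^\perp\|_F=O_P(\gamma)$ and $\|E-P_0^\perp EP_0^\perp\|_F\le C\nu$. By Lemma B.1(iv), the diagonal block on the range of $P_0^\perp$ has squared Frobenius norm $(1+o_P(1))t^2/N$.

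The off-diagonal block is, up to a matrix of Frobenius norm $O(\nu)$,
$$P_0^\perp L_1P_0=N^{-1/2}P_0^\perp D_0^{1/2}Z'(P_0\Phi_1)^\top.$$
W.h.p., $\|P_0^\perp D_0^{1/2}Z'\|_F^2\ge cn$ and $s_r(P_0\Phi_1)^2\ge cn$. This block thus has squared Frobenius norm at least $cn^2/N$.

On the other hand, $\mathbb E\|\widehat\Sigma-\Sigma_0\|_F^2=((\operatorname{Tr}\Sigma_0)^2+\|\Sigma_0\|_F^2)/N\le Cn^2/N$. Hence w.h.p. a calibrated radius satisfies
$$(t^2+cn^2)/N\le\varepsilon^2\le n^2/\sqrt N.$$
So does the explicit radius, because $\operatorname{Tr}\widehat\Sigma=(1+o_P(1))(t+\operatorname{Tr}L_0)$.

Set $\tau_1=C_0\nu$ and $\tau_2=2\varepsilon$. Both lie in the range of Proposition 2.5. Compare the $\tau_1$-solution with $(L_1,D_0)$ in (8), and use $\|L-L_1\|\le2\tau_1$. This gives
$$d_1^2\le\|E\|_F^2+8r\tau_1^2<\varepsilon^2.$$
The $\tau_2$-solution has $d_2=\|M\|_F\ge\tau_2>\varepsilon$. By Proposition 2.3, every minimizer is the solution of Proposition 2.5 for some $\tau\le2\varepsilon=o(n)$. ∎

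***Proof of Theorem 3.2.*** If $N/(n\lambda^2)\to\infty$, then $\tau=C_0\nu$ satisfies $\tau\lambda^2=o(\lambda)$. Propositions 2.5 and 2.3(iii) provide a radius that recovers the model.

Since $\gamma\le1$, Lemma B.1 gives $\|\widehat\Sigma\|=(1+o_P(1))\|L_0\|$. The inequalities in (ii) are trivial for $L=0$, and otherwise they follow from Propositions 2.3(i) and 2.4.

If $N/(n\lambda^2)\not\to\infty$, then $\lambda\sqrt\gamma$ is bounded below along a subsequence. Along it, w.h.p. every minimizer of rank $r$ has $\|L\|\le(1-c)\|L_0\|$. This rules out recovery. ∎

***Proof of Theorem 3.4.*** By Lemma B.3 and calibration,
$$q-2\varepsilon=r\log n-n\psi(m)+o_P(\log n).$$
We have $\psi(m)\asymp\gamma^2$, and $\psi(m)\sim\gamma^2/2$ when $\gamma\to0$. Therefore $(q-2\varepsilon)/(r\log n)\to1-\rho$ in probability.

(i) W.h.p. $q<2\varepsilon$. The ball then contains a diagonal matrix, so $L=0$.

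(ii) Here $\tau_1=C_0\nu=n^{-1/4+o(1)}$. By (9), the value of $q-\ell$ is $(\frac14+o(1))r\log n$ at $\tau_1$, and it is $O(1)$ at $\tau_2=c_0$. Since $0<1-\rho<1/4$, Proposition 2.3(ii) applies. Every minimizer is thus one of the rank $r$ solutions of Proposition 2.5. Substituting $\ell=2\varepsilon$ in (9) gives $\tau=n^{\rho-1+o(1)}$, which determines $\|L\|$.

(iii) Here $\gamma\to0$. We may assume $\operatorname{rank}L\le p/10$, since otherwise there is nothing to prove. We may also treat the ranges $N>n^2$ and $N\le n^2$ separately.

*The range $N>n^2$.* W.h.p., $\ell(\Sigma_0)=\operatorname{Tr}\psi(W^{-1})\le Cn\gamma$. Hence every eigenvalue $x$ of $R$ satisfies $\psi(x)\le2\varepsilon\le Cn\gamma\le C$. It follows that
$$c\widehat\Sigma\preceq\Sigma\preceq C\widehat\Sigma,\qquad1-s_n(R)\le C\sqrt{n\gamma}.$$
Let $u$ be a top unit eigenvector of $L_0$. By (12), $u^\top Du\le\kappa^2\operatorname{Tr}\Sigma/n\le C$, while $u^\top\Sigma u\ge cn$. So $\|L\|\ge cn$, and the minimizer is a $\tau$-solution. Proposition 2.4 now gives $c\sqrt\gamma\le\tau\le C\sqrt{\gamma/n}$, a contradiction. Thus $\operatorname{rank}L>p/10$ in this range.

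*The range $N\le n^2$.* We first show that $L$ has large trace. Compare $(L,D)$ with the solution for $\tau_1=C_0\nu$ in (8). By (9),
$$\tau_1\operatorname{Tr}L\ge q-2\varepsilon+r\log\sqrt\gamma-C.$$
If $\rho>0$, the right side is $(\frac34-\rho+o_P(1))r\log n$. If $\rho=0$, it is at least $(\frac12-o_P(1))r\log n$, because $\gamma\ge1/n$. In both cases,
$$\operatorname{Tr}L\ge c\,\gamma^{-1/2}\log n.$$
In particular $L\ne0$, and Proposition 2.4 gives $\tau\ge c\sqrt\gamma$ and $\|L\|\le C\gamma^{-1/2}$. It remains to prove that $s_{r+1}(L)\le C\sqrt\gamma$, since the trace bound then forces $\operatorname{rank}L\ge c\gamma^{-1}\log n$.

Put $B=\widehat K+\tau I$ and $Y=\tau I-M$. Then $\Sigma^{-1}=B-Y$, $LY=0$ and $Y_{ii}\ge\tau$. If $D_i>0$, then $D_i\widehat K_{ii}=D_i(\Sigma^{-1})_{ii}\le1$, so $\|D\|\le C$.

From $\Sigma Y=DY$ we obtain $(B-Y)DY=Y$. The $i$th diagonal entry of this identity gives
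$$Y_{ii}(1-B_{ii}D_i)=\sum_{j\ne i}\widehat K_{ij}D_jY_{ij}-\sum_jD_jY_{ij}^2\le\frac14\sum_{j\ne i}D_j\widehat K_{ij}^2\le C\gamma.$$
The last step uses (12), $\widehat K=K_0+O(\sqrt\gamma)$ and $\gamma\ge1/n$. Hence $B_{ii}D_i\ge1-C\sqrt\gamma$ for every $i$, and in particular $D\succ0$.

The off-diagonal part of $\widehat K$ is a matrix of rank $r$ plus $O(\sqrt\gamma)$. So all but at most $r$ eigenvalues of $D^{1/2}BD^{1/2}$ are at least $1-C\sqrt\gamma$. Put $\widetilde L=D^{-1/2}LD^{-1/2}$. Then
$$(I+\widetilde L)^{-1}=D^{1/2}BD^{1/2}-D^{1/2}YD^{1/2},\qquad D^{1/2}YD^{1/2}\widetilde L=0.$$
An eigenvector of $\widetilde L$ with eigenvalue $x>0$ is thus an eigenvector of $D^{1/2}BD^{1/2}$ with eigenvalue $1/(1+x)$. Therefore $s_{r+1}(L)\le\|D\|\,s_{r+1}(\widetilde L)\le C\sqrt\gamma$. ∎

***Proof of Theorem 3.5.*** Take $\Omega=\widehat K$, $\tau_1=C_0\nu$ and $\tau_2=\gamma^{1/8}$. We show that the losses of the two solutions lie on either side of $b_n+\gamma^{1/3}$. Propositions 2.3 and 2.5 then complete the proof.

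For $\tau=\tau_1$, the KL construction gives
$$\langle\widehat K,L\rangle=\frac{\operatorname{Tr}A_+}{1+\tau}=\operatorname{Tr}A_0+O(\tau).$$
Since $\langle K_0,L_0\rangle=\operatorname{Tr}A_0\le r$, we also have $\langle\widehat K,L_0/m\rangle=\operatorname{Tr}A_0+O(\sqrt\gamma)$. Compare the solution with $(L_0/m,D_0/m)$ in (8). Lemma B.3 yields
$$\ell(\Sigma)\le\ell(\Sigma_0/m)+C\gamma=b_n+O_P(\sqrt\gamma).$$

For $\tau=\tau_2$, put $\Gamma=K_0^{1/2}(m\Sigma-\Sigma_0)K_0^{1/2}$. By (16),
$$I+\Gamma=\frac{mW}{1+\tau}+K_0^{1/2}O(\tau)K_0^{1/2}.$$
Hence $\|\Gamma\|\le C\tau$. For a top unit eigenvector $u$ of $\Sigma_0$, we get $u^\top\Gamma u=-\tau/(1+\tau)+O(\sqrt\gamma+\tau/\lambda)$. Hence also $\|\Gamma\|_F\ge\tau/2$. A direct calculation gives
$$\ell(\Sigma)-\ell(\Sigma_0/m)=\operatorname{Tr}\psi(I+\Gamma)+\langle\widehat K/m-K_0,\ m\Sigma-\Sigma_0\rangle.$$
The first term is at least $\|\Gamma\|_F^2/3$.

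To bound the second term, let $\delta=mD-D_0=O(\tau)$ and write $\Gamma=\Gamma_L+K_0^{1/2}\delta K_0^{1/2}$. The matrix $\Gamma_L$ has rank at most $2r$ and norm $O(\tau)$. Its contribution is $\langle W^{-1}/m-I,\Gamma_L\rangle=O(\sqrt\gamma\,\tau)$.

At least $n-r$ eigenvalues of $K_0$ are at least $1/\kappa$. Compressing $\delta$ to their eigenspace shows that
$$\|\delta\|_F\le\kappa\|K_0^{1/2}\delta K_0^{1/2}\|_F+C\tau\le C\|\Gamma\|_F.$$
As $\delta$ is diagonal, Lemma B.3 bounds its contribution by $O_P(\sqrt\gamma)\|\Gamma\|_F$. Since $\tau\gg\sqrt\gamma$, we conclude that w.h.p.
$$\ell(\Sigma)\ge\ell(\Sigma_0/m)+c\tau^2\ge b_n+c'\gamma^{1/4}.$$
Finally, $\sqrt\gamma\ll\gamma^{1/3}\ll\gamma^{1/4}$, as required. ∎

***Proof of Theorem 3.6.*** Let $u$ be a top unit eigenvector of $L_0$. It is deterministic, so $u^\top\widehat\Sigma u=(1+o_P(1))\|L_0\|$.

(i) If $\gamma\to0$, apply Propositions 2.5 and 2.3(iii) with $\tau=C_0\nu$. Otherwise, $\gamma$ is bounded below along a subsequence. By Proposition 2.4, w.h.p. every minimizer of rank $r$ then has $\tau\ge c$ and $u^\top Lu\le(1+c)^{-2}u^\top\widehat\Sigma u$. This rules out recovery.

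(ii) The idea is that fitting the noise uses almost all of the radius, which leaves too little to pay for shrinking the factors. Throughout, $\gamma$ is below a small constant.

*Step 1: the radius.* Let $G_0=\mathrm G(D_0,S)$, and let $I+M_0\succ0$ solve $(I+M_0)D_0(I+M_0)=S$. Then $\|M_0\|\le C\sqrt\gamma$ and $G_0^2=\langle M_0^2,D_0\rangle\le C\gamma n$.

Concatenating factors in (11) gives $\mathrm G^2(\Sigma_0,\widehat\Sigma)\le G_0^2+\|\Phi-\Phi_1\|_F^2$. By (11) and the triangle inequality, $G_0$ is a $\sqrt{\kappa/N}$-Lipschitz function of the Gaussian matrix $Z$. Hence $G_0=\mathbb EG_0+O_P(N^{-1/2})$. With Lemma B.1(ii), a calibrated radius therefore satisfies, w.h.p.,
$$\varepsilon^2\le G_0^2+o(\gamma n)\le C\gamma n.$$

*Step 2: the cost of shrinkage.* Suppose a minimizer has $\operatorname{rank}L\le\beta n$, where $\beta\le1/100$ is fixed. By (11),
$$\sqrt{u^\top\Sigma u}\ge\sqrt{u^\top\widehat\Sigma u}-\varepsilon,\qquad\sqrt{\operatorname{Tr}\Sigma}\le\sqrt{\operatorname{Tr}\widehat\Sigma}+\varepsilon.$$
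The second inequality and (12) give $u^\top Du\le C$. The first then gives $\operatorname{Tr}L\ge cn$. By Proposition 2.4(i) and (13),
$$\varepsilon^2\ge c\gamma n+\langle M^2,D\rangle,\qquad\tau\le C\sqrt\gamma.$$

*Step 3: the cost of the noise.* Let $H=TDT$. By (11), $\langle M^2,D\rangle\ge\mathrm G^2(D,H)$. By (13), $H-S$ has rank at most $j=\lfloor\beta n\rfloor+r$. Since $\|D\|\le C$ by (14),
$$\|H-D\|_F\le C\|MD^{1/2}\|_F\le C\sqrt{\gamma n}.$$
Thus the diagonal matrix $D-D_0=(H-S)+E-(H-D)$ is within Frobenius distance $C\sqrt{\gamma n}$ of a matrix of rank at most $j$. By the Eckart–Young theorem, there is a set $J$ of $j$ indices with
$$\sum_{i\notin J}(D_i-(D_0)_i)^2\le C\gamma n.$$

Let $\Pi$ project onto the orthogonal complement of the span of the range of $H-S$ and the vectors $e_i$, $i\in J$. Put $M'=\Pi M_0\Pi$. Then $\|M'-M_0\|_F^2\le Cj\gamma$, and $M'_{ii}=0$ for $i\in J$. Define
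$$\varphi(X)=-\langle X,D_0\rangle+\langle I-(I+X)^{-1},S\rangle.$$
The matrix $I-(I+M')^{-1}$ is supported on the range of $\Pi$, so it is orthogonal to $H-S$. Testing (11) with $I+M'$ therefore gives
$$\mathrm G^2(D,H)\ge\varphi(M')-\langle M',D-D_0\rangle.$$
The function $\varphi$ attains its maximum $G_0^2$ at $M_0$, and its Hessian is bounded on $\{\|X\|\le1/2\}$. Hence $\varphi(M')\ge G_0^2-Cj\gamma$.

The identity $E=M_0D_0+D_0M_0+M_0D_0M_0$ gives $|(M_0)_{ii}|\le C(|E_{ii}|+\gamma)$. Since $\mathbb E\sum_iE_{ii}^2\le C\gamma$, it follows that w.h.p.
$$\sum_i(M'_{ii})^2\le C\gamma n\,(\beta+\gamma+o(1)).$$
Apply the Cauchy–Schwarz inequality on the complement of $J$ to obtain
$$\langle M^2,D\rangle\ge G_0^2-C\gamma n\sqrt{\beta+\gamma+o(1)}.$$

Steps 1–3 together give $c\le C\sqrt{\beta+\gamma}+o(1)$, with constants independent of $\beta$ and $\gamma$. This is false when $\beta=c_1$ and $\gamma\le1/C_1$ are small enough. ∎

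## Appendix B. Technical Lemmas

**Lemma B.1 (Sampling).** There are standard Gaussian matrices $Z\in\mathbb R^{n\times(N-r)}$ and $Z'\in\mathbb R^{n\times r}$, and an $r\times r$ matrix $F=I+O_P(N^{-1/2})$, such that $\widehat\Sigma=L_1+S$ with
$$L_1=\Phi_1\Phi_1^\top,\qquad\Phi_1=\Phi F+N^{-1/2}D_0^{1/2}Z',\qquad S=N^{-1}D_0^{1/2}ZZ^\top D_0^{1/2}.$$
Put $E=S-D_0$ and $W=K_0^{1/2}\widehat\Sigma K_0^{1/2}$.

(i) W.h.p., $\|E\|\le C\nu$, $\|W-I\|\le C\nu$ and $\operatorname{Tr}\widehat\Sigma\le Cn$. If $N\ge n$, then also $\max_i\widehat\Sigma_{ii}\le C$ and $s_{r+1}(\widehat\Sigma)\le C$.

(ii) We have $\|\Phi_1-\Phi\|_F^2=O_P(\gamma)$. If $\gamma/\lambda\to0$, then $\|L_1-L_0\|=o_P(\lambda)$, and the range projectors satisfy $\|P_1-P_0\|=o_P(1)$.

(iii) W.h.p., for every diagonal $D$ and every matrix $X$ of rank at most $p/2$, at least $p/4$ singular values of $\widehat\Sigma-D-X$ are at least $c\nu$.

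(iv) We have $N\|E\|_F^2/(\operatorname{Tr}D_0)^2\to1$ in probability.

*Proof.* Write the data matrix as $\Phi\mathcal A+D_0^{1/2}\mathcal Z$, where $\mathcal A$ and $\mathcal Z$ are independent standard Gaussian matrices. Complete $V=\mathcal A^\top(\mathcal A\mathcal A^\top)^{-1/2}$ to an orthogonal matrix $[V,V_\perp]$ depending only on $\mathcal A$. The decomposition holds with $F=(\mathcal A\mathcal A^\top/N)^{1/2}$, $Z'=\mathcal ZV$ and $Z=\mathcal ZV_\perp$.

For $a\ge b$, the singular values of a standard Gaussian $a\times b$ matrix lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$ [13, Theorem II.13]. This fact, $\chi^2$ tail bounds and $s_{r+1}(\widehat\Sigma)\le\|S\|$ give (i). Part (ii) follows from the formula for $\Phi_1$, since $\lambda\le n$ and all singular values of $\Phi$ have order $\sqrt\lambda$.

For (iii), split the rows of $Z$ into halves $Z_1$ and $Z_2$. Selecting $p$ rows of $Z_1$ if $N\ge n$, or $p$ columns if $N<n$, shows that $s_p(Z_1)\ge c\sqrt{\max\{n,N\}}$ w.h.p. Let $V_p$ hold the top $p$ right singular vectors of $Z_1$. Given $Z_1$, the matrix $Z_2V_p$ is standard Gaussian, so $s_p(Z_2V_p)\ge c\sqrt n$ w.h.p. Hence $s_p(Z_1Z_2^\top/N)\ge c\nu$, and the same bound holds for the upper right block of $S$. The corresponding block of $\widehat\Sigma-D-X$ differs from it by a matrix of rank at most $r+p/2\le3p/4$. This proves (iii).

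For (iv), write $NE=\sum_{k\le N-r}Y_k-rD_0$, where $Y_k=w_kw_k^\top-D_0$ and the $w_k\sim\mathcal N(0,D_0)$ are independent. We have $\|Y_k\|_F^2/(\operatorname{Tr}D_0)^2\to1$ in $L^1$. The variables $\langle Y_k,Y_l\rangle$, $k<l$, are centered and uncorrelated, with variance $O(n^2)$. Their sum is therefore $O_P(Nn)=o_P(Nn^2)$. The term $rD_0$ is negligible as well. ∎

**Lemma B.2 (Truncation).** Let $A_0\succeq0$ have rank $r$, nonzero eigenvalues at least $a$, and range projector $Q$. Let $A=A_0+\Delta$ be symmetric with $\|\Delta\|\le a/4$. Let $P$ be the spectral projector for the $r$ largest eigenvalues of $A$, and put $A_\perp=P^\perp AP^\perp$. Then
$$\|A_\perp\|\le\|\Delta\|,\qquad\|P-Q\|\le2\|\Delta\|/a,\qquad\|P^\perp A_0P^\perp\|\le4\|\Delta\|^2/a,$$
and
$$|(PAP-A_0)_{ii}|=|(A_\perp-\Delta)_{ii}|\le2\|\Delta\|\,\|Qe_i\|+8\|\Delta\|^2/a.\tag{17}$$

*Proof.* Weyl's inequality gives the first bound, and shows that the $r$ largest eigenvalues are at least $3a/4$. Hence $\|P^\perp A_0\|=\|A_\perp-P^\perp\Delta\|\le2\|\Delta\|$. The second bound follows from $\|P-Q\|=\|P^\perp Q\|\le\|P^\perp A_0\|/a$, and the third from $A_0\preceq A_0^2/a$. Finally, $A_\perp=P^\perp A_0P^\perp+P^\perp\Delta P^\perp$ and $|(P^\perp\Delta P^\perp-\Delta)_{ii}|\le2\|\Delta\|\,\|Pe_i\|$. Together these give (17). ∎

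**Lemma B.3 (KL statistics).** Let $N\ge2n$ and $\ell=2\,\mathrm{KL}(\cdot\|\widehat\Sigma)$. Then
$$\ell(\Sigma_0/m)=b_n+O_P(\sqrt\gamma),\qquad\ell(\Sigma_0)=b_n+n\psi(m)+O_P(1),\qquad q=b_n+r\log\lambda+O_P(1),$$
and $\sum_i(\widehat K/m-K_0)_{ii}^2=O_P(\gamma)$.

*Proof.* We use three classical facts [14, 15]. Put $N'=N-n$ and $z_i=\widehat K_{ii}/(K_0)_{ii}$. First, $\det W$ is distributed as a product of independent variables $\chi^2_{N-i+1}/N$, $i\le n$. Second, $z_i$ is distributed as $N/\chi^2_{N'+1}$, so $\mathbb Ez_i=m$. Third,
$$\operatorname{Cov}(z_i,z_j)=\frac{2N^2\big(1+(N'-1)\varrho_{ij}^2\big)}{N'(N'-1)^2(N'-3)},\qquad\varrho_{ij}^2=\frac{(K_0)_{ij}^2}{(K_0)_{ii}(K_0)_{jj}}.$$

The first fact gives $\log\det W=b_n-n\log m+O_P(\sqrt\gamma)$. The third gives $\operatorname{Var}z_i\le C/N$, which proves the last assertion of the lemma. By (12), $\sum_{i,j}\varrho_{ij}^2\le Cn$, so $\sum_iz_i=nm+O_P(\sqrt\gamma)$. The same formula with $K_0=I$ gives $\operatorname{Tr}W^{-1}=nm+O_P(\sqrt\gamma)$. The first two assertions now follow from
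$$\ell(\Sigma_0/s)=\oper.name{Tr}W^{-1}/s-n+\log\det W+n\log s,\qquad s\in\{m,1\}.$$

For the third assertion, write $\log z_i=\log m+(z_i/m-1)-\psi(z_i/m)$. Jensen's inequality gives
$$0\le\mathbb E\psi(z_i/m)=\mathbb E\log\frac{\chi^2_{N'+1}}{N'-1}\le\log\frac{N'+1}{N'-1}\le\frac CN.$$
Hence $\sum_i\log z_i=n\log m+O_P(1)$. By (12) and the matrix determinant lemma,
$$\sum_i\log(K_0)_{ii}+\log\det\Sigma_0=\log\det(I+\Phi^\top D_0^{-1}\Phi)+O(1)=r\log\lambda+O(1).$$
It remains to substitute these estimates in
$$q=\sum_i\log z_i+\sum_i\log(K_0)_{ii}+\log\det\Sigma_0+\log\det W.\qquad∎$$
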